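# Making Short Work of Limited Memory in Multi-Player Discounted Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Schewe, and Wojtczak showed that it is NP-complete to decide whether a multi-player discounted sum game has a pure Nash or leader equilibrium that respects a fixed memory bound and secures a given reward for the leader. We give a short, self-contained proof. For hardness, we turn a graph with $n$ vertices into a game with $n+2$ vertices whose equilibrium plays list exactly the independent sets of the graph. This works for every fixed rational discount factor and every memory bound. Like the original reduction, it uses the rewards $-1$ and $0$ and an unbounded number of players. For membership in NP, with the bound fixed or written in unary, one system of linear inequalities per player suffices. Neither part uses the theory of zero-sum games.

## 1 Introduction

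In a discounted sum game, several players push a token through a finite directed graph. Every move pays a reward to each player, and the reward of step $i$ is weighted by $\lambda^i$ for a discount factor $\lambda<1$. A strategy profile is a Nash equilibrium if nobody gains by departing from it alone. One may also single out a *leader*, who prescribes the whole profile and is herself exempt from this requirement. The best such profiles for her are the leader equilibria.

Gupta, Schewe, and Wojtczak [7] showed that the best profile may need infinite memory. They therefore asked how much the leader can obtain when memory is bounded, and proved that the threshold version of this question is NP-complete [7, Theorem 17]. This paper gives a simpler proof of that theorem.

### 1.1 Related Work

Discounted games go back to Shapley [10]. The upper bound in [7] starts from the memoryless determinacy of zero-sum games [10, 14]. It characterises equilibrium plays through zero-sum values, passes to reward and punish profiles, and derives constraints from the characterisation. The lower bound encodes a 3SAT formula in a cycle of clause gadgets, in which the leader selects literals and each literal has a player who may quit. It follows reductions of Ummels [12], of Ummels and Wojtczak [13], and of Gupta and Schewe [6].

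Hardness is also known for neighbouring two-player problems. Filiot, Gentilini, and Raskin [4] encode Partition in the rewards to show that gap problems for discounted Stackelberg values are NP-hard. Dibangoye et al. [3] reduce from constrained Markov decision processes, with a follower who may refuse to take part. These reductions concern the leader–follower setting and do not impose the Nash condition on the leader.

Our reduction keeps one idea from [12, 13, 6, 7]: a player who is about to be harmed would rather end the game. The resulting condition on plays resembles the forbidden pairs of Gabow, Maheshwari, and Osterweil [5].

Our upper bound follows the plan that Ummels and Wojtczak [13, Theorem 5] use for limit-average games, which is to guess the entire profile and examine one deviator at a time. Brice, Raskin, and van den Bogaard [1, Theorem 23] give a polynomial time algorithm for this examination in discounted sum games. We need only a certificate, which the classical inequalities for discounted decision processes [9, Chapter 6] provide.

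### 1.2 Results

We prove NP-completeness for pure profiles with a shared memory whose bound is fixed or written in unary (Theorem 7). One argument covers Nash and leader equilibria, positional profiles, and both memory models of [7].

The main simplification is a reduction without gadgets (Lemma 4). The players are the vertices of a graph, and passing the token to a vertex harms that vertex and its neighbours. Anyone who holds the token can end the game, so an equilibrium play visits an independent set. The leader pays when the game ends, so discounting measures the size of this set. There are no clauses or layers, no numbers are encoded in the rewards, and the leader makes no decision. We do not know of an earlier use of this reduction.

For the upper bound (Lemmas 5 and 6), we treat the punishments as part of the guessed profile. This removes the need for determinacy, zero-sum values, and the characterisation of equilibrium plays.

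For completeness, Section 5 also proves the existence results of [7] for compliance memory, both for pure profiles and for mixed profiles with observable distributions. The proof of Theorem 7 does not use that section.

## 2 Preliminaries

We follow the notation of [7]. A *multi-player discounted sum game* (MDSG) has finite sets $P$ of players, $V$ of vertices, and $A$ of actions. It comes with a partition of $V$ into the sets $V_p$ owned by the players, an initial distribution $\Delta$ on $V$, transitions $T:V\times A\to V$, rewards $t_p:V\times A\to\mathbb Q$, and a discount factor $0<\lambda<1$. All these numbers are rational and written in binary. One player $l$ is the leader.

A *play* is a sequence $v_0,a_0,v_1,a_1,\ldots$ with $v_{i+1}=T(v_i,a_i)$. The vertex $v_0$ is drawn from $\Delta$, and in *step* $i$ the owner of $v_i$ chooses $a_i$. Player $p$ receives $\sum_{i\ge0}\lambda^i t_p(v_i,a_i)$. A *pure strategy* of $p$ is a function $(VA)^*V_p\to A$, and a *profile* $\sigma$ consists of one strategy for each player. We write $\mathbb E_p(\sigma)$ for the expected reward of $p$. Strategies are pure until Section 5.

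**Definition 1 (equilibria).** A profile is *stable for $p$* if $p$ cannot increase her expected reward by replacing her strategy with any other, of whatever memory. It is a *Nash equilibrium* if it is stable for all players, and a *leader strategy profile* if it is stable for all players other than $l$. A *leader equilibrium* of a class of profiles is a leader strategy profile that maximises $\mathbb E_l$ among the leader strategy profiles of that class.

**Definition 2 (bounded memory).** A *controller* consists of a finite set $Q$ of states, an initial state $q_0$, a usage function $\mathcal U:Q\times V\to A$, and an update function $\mathcal M:Q\times V\times A\to Q$. It defines the following profile. In state $q$, the owner of the current vertex $v$ plays $\mathcal U(q,v)$. When an action $a$ is taken, whether prescribed or not, the state becomes $\mathcal M(q,v,a)$.

A bound $b\ge1$ can be imposed in two ways.

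- *Classic memory:* $|Q|\le b$.
- *Compliance memory:* $Q=M\uplus P$, where $q_0\in M$ and $|M|\le b$. The state stays in $M$ while the prescribed actions are taken. At the first deviation it becomes the name $p$ of the deviator, and it never changes again. Thus $\mathcal U(p,\cdot)$ is a memoryless punishment of $p$.

Positional profiles are the case $b=1$, without or with punishments.

**Definition 3 (threshold problem).** Fix one of the two memory models. Given an MDSG, a bound $b$, and a rational $\theta$, is there a Nash equilibrium (resp. leader strategy profile) $\sigma$ with memory bound $b$ and $\mathbb E_l(\sigma)\ge\theta$?

Two other wordings of this question have the same answer. First, one may ask for a leader equilibrium, because only finitely many profiles respect the bound. Second, one may insist, as in the reward and punish profiles of [7], that each punishment be a harshest possible one. Substituting such a punishment leaves the compliant plays unchanged and does not raise the best reward available to a deviator.

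## 3 Leader and Nash equilibria as independent sets

In this section, we build a game whose equilibria can be read off from a graph. Let $H$ be an undirected graph on $\{1,\ldots,n\}$, and add two isolated vertices $0$ and $l$. The game $\mathcal G_H$ has
$$P=V=A=\{0,1,\ldots,n,l\},$$
and each player owns the vertex of the same name. The token starts at $0$, and there are two rules.

- At a vertex other than $l$, action $u$ moves the token to $u$. Player $u$ and all neighbours of $u$ pay $1$, that is, they receive the reward $-1$. All other players receive $0$.
- At $l$, every action leaves the token at $l$, and all rewards are $0$.

As an example, let $H$ be the path with edges $\{1,2\}$ and $\{2,3\}$. We write plays as sequences of vertices. The play $0,1,3,2,l^\omega$ does not come from an equilibrium: player $1$ pays when the token enters $2$, and she could have avoided this by moving to $l$. In the play $0,1,3,l^\omega$, nobody pays anything after receiving the token, and the reward of the leader is $-\lambda^2$.

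**Lemma 4.** *For every discount factor and every profile $\sigma$ of $\mathcal G_H$, the following are equivalent.*

1. *$\sigma$ is a Nash equilibrium.*
2. *$\sigma$ is a leader strategy profile.*
3. *The play of $\sigma$ is $0,u_1,\ldots,u_j,l^\omega$ for some $j\geq 0$, where $u_1,\ldots,u_j$ are distinct and form an independent set of $H$.*

*In this case, $\mathbb E_l(\sigma)=-\lambda^j$.*

*Proof.* A player cannot influence the steps before her first turn. From that turn on, she can obtain no more than $0$, and she obtains exactly $0$ by playing $l$. Hence $\sigma$ is stable for her if, and only if, she has no turn or pays nothing from her first turn on.

For the leader this always holds. For any other player $p$, it says that, once the token has been at $p$, it is never again moved to $p$ or to a neighbour of $p$. So (1) and (2) both say that the vertices visited before $l$ are pairwise distinct and non-adjacent. As $V$ is finite, this is (3). Finally, the leader pays only when the token enters $l$, which happens in step $j$. ∎

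## 4 Constraints for pure bounded memory strategy profiles

We now show how to certify that the profile $\sigma$ of a given controller is stable. Let $S=Q\times V$ be the set of *positions*. For $s=(q,v)$, put $t_p(s,a)=t_p(v,a)$ and $s\cdot a=(\mathcal M(q,v,a),T(v,a))$.

Suppose that the actions are chosen by a function $\tau:S\to A$. The resulting path $s_0,s_1,\ldots$ has $s_k=s_j$ for some $j<k\le|S|$, and is periodic from $s_j$ on. With $\rho_i=t_p(s_i,\tau(s_i))$, it gives $p$ the reward
$$\sum_{i<j}\lambda^i\rho_i+\frac1{1-\lambda^{k-j}}\sum_{j\le i<k}\lambda^i\rho_i. \tag{1}$$
This rational number has length polynomial in the size of the game and the controller, and can be computed in polynomial time. Taking $\tau=\mathcal U$ and averaging over the start vertex, we can therefore compute $\mathbb E_p(\sigma)$ in polynomial time.

Call an action $a$ *open to $p$* at $s=(q,v)$ if $v\in V_p$ or $a=\mathcal U(s)$. A *$p$-path* is an infinite path through $S$ that uses only actions open to $p$. If the other players follow $\sigma$, then the plays that $p$ can produce from $v$ are exactly those traced by the $p$-paths from $(q_0,v)$. Since she sees the start vertex, she can choose a path for each start vertex separately.

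**Lemma 5.** *The profile $\sigma$ is stable for $p$ if, and only if, there is a function $y:S\to\mathbb Q$ with*
$$y(s)\ \ge\ t_p(s,a)+\lambda\, y(s\cdot a)\qquad\text{for all $s\in S$ and all $a$ open to $p$ at $s$}, \tag{2}$$
$$\mathbb E_p(\sigma)\ \ge\ \sum_{v\in V}\Delta(v)\,y(q_0,v). \tag{3}$$
*If such a function exists, then there is one whose values have polynomial length.*

*Proof.* Suppose that $y$ satisfies the constraints. Applying (2) to the first $k$ steps of a $p$-path $s_0,a_0,s_1,\ldots$ gives
$$y(s_0)\ \ge\ \sum_{i<k}\lambda^i t_p(s_i,a_i)+\lambda^k y(s_k). \tag{4}$$
The last term tends to $0$, so no $p$-path from $s_0$ gives $p$ more than $y(s_0)$. By (3), $\sigma$ is stable for $p$.

Conversely, suppose that $\sigma$ is stable for $p$. Let $y(s)$ be the supremum of her rewards on the $p$-paths from $s$, which is finite. Splitting off the first step shows that $y(s)$ is the maximum of the right-hand side of (2) over the actions open to $p$ at $s$. In particular, (2) holds.

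Let $\tau(s)$ be an action that attains this maximum. Along the path that follows $\tau$ from $s$, (4) is an equality, so this path gives $p$ exactly $y(s)$. Hence $y(s)$ has the form (1). Moreover, by following $\tau$, player $p$ obtains the right-hand side of (3), so stability implies (3). ∎

**Lemma 6.** *If $b$ is fixed or written in unary, then the threshold problem is in NP.*

*Proof.* Guess a controller of the required form. It has at most $b+|P|$ states. For each player $p$ (resp. each $p\neq l$), guess a function $y$ with values of polynomial length, and check (2) and (3). Then check that $\mathbb E_l(\sigma)\ge\theta$. These checks take polynomial time, and the procedure is correct by Lemma 5. ∎

**Theorem 7.** *The threshold problem for pure profiles, with $b$ fixed or written in unary, is NP-complete. This holds for Nash and for leader equilibria, and for classic and for compliance memory. It is NP-hard for each fixed $b\ge1$ and each fixed rational $\lambda\in(0,1)$, even with a single start vertex and all rewards in $\{-1,0\}$. The number of players is part of the input.*

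*Proof.* Membership is Lemma 6. For hardness, we reduce from the NP-complete problem of deciding whether a graph $H$ with $n$ vertices has an independent set of size at least $k$, where $k\le n$. (This is Karp's Clique problem [8] for the complement graph.) The game $\mathcal G_H$ and the threshold $\theta=-\lambda^k$ can be written down in polynomial time.

Note that $-\lambda^j\ge\theta$ if, and only if, $j\ge k$. By Lemma 4, any Nash equilibrium or leader strategy profile that meets the threshold therefore yields an independent set of size at least $k$.

Conversely, let $u_1,\ldots,u_k$ be distinct and independent, and put $u_0=0$. Let $u_i$ move to $u_{i+1}$ for $i<k$, and let all other players move to $l$. These choices ignore the state of the controller, so this profile respects every bound in both memory models. By Lemma 4, it is a Nash equilibrium and a leader strategy profile, and it gives the leader $\theta$. ∎

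## 5 Optimal equilibria and extended observations

With classic memory, there may be no equilibrium within a given bound [7, Figure 1]. With compliance memory, an optimal one always exists [7, Lemma 15 and Section 6]. We include a short proof, which follows the ideas of [7] and uses the threat construction of [11, 2].

The statement also covers *mixed* profiles under the extended observations of [7]. Here the owner of a vertex chooses a distribution over $A$, and everybody sees both this distribution and the action drawn from it. A controller prescribes distributions. While they are obeyed, its state in $M$ is updated as a function of the state, the vertex, and the action drawn. Choosing any other distribution counts as a deviation.

**Theorem 8.** *For every MDSG and every $b\ge1$, some Nash equilibrium (resp. leader strategy profile) with compliance memory $b$ is best for the leader among all such profiles. This holds for pure profiles, and for mixed profiles with observable distributions.*

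*Proof.* We first recall Shapley's construction [10]. For a player $p$, consider the map on $\mathbb R^V$ that replaces $w(v)$ by the maximum over $a$ of $t_p(v,a)+\lambda w(T(v,a))$ if $v\in V_p$, and by the minimum otherwise. It is a contraction in the maximum norm, so it has a fixed point $w_p$. Let $\alpha_p(v)$ be an action that attains the maximum or minimum for $w_p$. Unrolling as in (4) shows that a play from $v$ gives $p$

- at least $w_p(v)$ if it follows $\alpha_p$ on $V_p$, and
- at most $w_p(v)$ if it follows $\alpha_p$ outside $V_p$.

We may fix a set $M$ of size $b$ and $q_0\in M$. Call the part of a controller that governs compliant play a *plan*, and let $x_p(m,v)$ be the expected reward of $p$ when the plan is followed from $(m,v)$. A plan is *good* if, for every player $p$ (resp. every $p\ne l$), we have $x_p(m,v)\ge w_p(v)$ at all positions with $v\in V_p$ that the plan reaches with positive probability.

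The plan of a Nash equilibrium (resp. leader strategy profile) is good, as otherwise $p$ would gain by switching to $\alpha_p$ on reaching an offending position. Conversely, a good plan with the punishments $\alpha_p$ is such a profile: from a first deviation at $(m,v)$ onwards, $p$ obtains at most $w_p(v)\le x_p(m,v)$. It thus suffices to maximise $\sum_v\Delta(v)x_l(q_0,v)$ over the good plans.

The plan in which each $p$ follows $\alpha_p$ on $V_p$ is good. As there are finitely many pure plans, this settles the pure case.

In the mixed case, fix one of the finitely many update functions. The prescribed distributions then range over a compact product of simplices. Each $x_p(m,v)$ is continuous on this product, because it is the uniform limit of the expected $k$-step rewards, which are polynomials in the probabilities. If a plan is not good, then this is witnessed by a finite path of positive probability and a strict inequality $x_p(m,v)<w_p(v)$ at its end. Both persist under small changes of the distributions. The good plans with this update function therefore form a compact set, on which the leader's reward attains a maximum unless the set is empty. At least one of these finitely many sets is non-empty, and the largest of the maxima is the optimum. ∎

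## 6 Conclusions

The NP-completeness theorem of [7] follows from two elementary facts. The equilibrium plays of $\mathcal G_H$ list the independent sets of $H$, and the stability of a finite controller is certified by linear inequalities. The first fact does not depend on memory or punishments, so the problem remains NP-hard for pure profiles with unrestricted memory. The memory bound serves only to keep the certificate small, and we make no claim of membership in NP for bounds written in binary.

## References

[1] L. Brice, J.-F. Raskin, and M. van den Bogaard. Rational verification and checking for Nash and subgame-perfect equilibria in graph games. arXiv:2301.12913, 2023.

[2] T. Brihaye, J. De Pril, and S. Schewe. Multiplayer cost games with simple Nash equilibria. In *LFCS*, 2013.

[3] J. S. Dibangoye, T. Le Marre, O. Sankur, and F. Schwarzentruber. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667, 2025.

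[4] E. Filiot, R. Gentilini, and J.-F. Raskin. The adversarial Stackelberg value in quantitative games. In *ICALP*, 2020. arXiv:2004.12918.

[5] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* SE-2, 1976.

[6] A. Gupta and S. Schewe. Quantitative verification in rational environments. In *TIME*, 2014.

[7] A. Gupta, S. Schewe, and D. Wojtczak. Making the best of limited memory in multi-player discounted sum games. In *GandALF*, 2015. arXiv:1410.4154.

[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

[9] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[10] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences* 39, 1953.

[11] F. Thuijsman and T. E. S. Raghavan. Perfect information stochastic games and related classes. *International Journal of Game Theory* 26, 1997.

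[12] M. Ummels. The complexity of Nash equilibria in infinite multiplayer games. In *FoSSaCS*, 2008.

[13] M. Ummels and D. Wojtczak. The complexity of Nash equilibria in limit-average games. In *CONCUR*, 2011. Theorem numbers refer to arXiv:1109.6220.

[14] U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.
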